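# A One-Step Convergence Proof for Adaptive Search with Stochastic Acceptance Probabilities

Claude

*Autonomous unpublished manuscript*

Ghate and Smith proved that adaptive search converges in probability to the minimum value of a continuous function on a compact set. Their main assumptions are a candidate density bounded away from zero, positive volume near a minimizer, and asymptotically greedy acceptance probabilities. We give a short, self-contained proof based on one linear recursion for the expected optimality gap. Their continuity condition on the candidate kernel is not needed. For noisy Simulated Annealing in the same setting, it follows that the temperature and the estimation errors need only tend to zero in probability, at unrelated rates.

Keywords: Global Optimization, Simulated Annealing, Drift Analysis, Simulation-Optimization

## 1. Introduction

Consider the problem

$$\min f(x) \ \text{ s.t. } \ x\in S\subset R^d, \tag{1}$$

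with $S$ compact and $f$ continuous, and write $f_*$ for its optimal value. Given a Markov kernel $R$ on the Borel subsets of $S$, Ghate and Smith [6] studied the following method.

**Algorithm 1.1.** Choose $X_0\in S$ and repeat for $k=0,1,2,\dots$

1. Draw a candidate $Y_{k+1}$ from $R(X_k,\cdot)$.
2. Form a random variable $\mathcal P_k\in[0,1]$, whose law may depend on the whole history, including $Y_{k+1}$.
3. With probability $\mathcal P_k$, accept the candidate and put $X_{k+1}=Y_{k+1}$. Otherwise put $X_{k+1}=X_k$.

The main theorem of [6] gives five conditions under which $f(X_k)\to f_*$ in probability. We recall the conditions in the second section and give a simpler proof of the theorem in the third. The fourth section applies the argument to Simulated Annealing (SA) with noisy function values.

The proof in [6], the only earlier one we know in this generality, extends Bélisle's analysis of continuous SA [1]. It follows the iterates through a block of steps and considers three ways of ending the block outside a sublevel set of $f$: never visiting the set, leaving it by a small margin, and leaving it by a large margin. Four lemmas bound these events. The lemma on small margins is imported from [1] and uses continuity of the kernel.

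We track the expectation of $f(X_k)$ instead of the probability of lying in a sublevel set. A small uphill move then costs only its size, whichever levels it crosses. As a result, a single step can be analyzed by itself, and the blocks, the three exit events and the imported lemma are all unnecessary.

The general method is not new. Using the objective as a Lyapunov function is standard in random search. The closest work we know in this direction is Tarłowski's [8,9], where [9] treats inhomogeneous Markov processes for which $f(X_k)$ need not be a supermartingale and includes an application to SA. Expected progress proportional to the current gap is the idea behind multiplicative drift analysis [3]. Random search with occasional wrong comparisons was studied by Devroye [2]. (We describe [2,3,9] from memory and use no result from them.) The case in which uphill moves are never accepted is classical [7]. Almost sure convergence is known for more restrictive acceptance rules. Gerber and Bornn [5] obtain it for SA with sufficiently fast cooling, and Zhou and Spall [10] for a thresholded random search that is eventually monotone. See [4] for more on noisy random search.

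The contribution of this note is the reduction of the theorem of [6], for arbitrary history-dependent $\mathcal P_k$, to the elementary recursion (3) below.

## 2. Sufficient Conditions for Convergence

The conditions are those of [6], with the same numbering. Let $\phi$ denote Lebesgue measure.

**Condition 2.1.** *The set $S$ is compact, $f$ is continuous on $S$, and $f$ has a minimizer $x_*$ such that $\phi(\{x\in S:|x-x_*|<\epsilon\})>0$ for all $\epsilon>0$.*

**Condition 2.2.** *The map $x\mapsto R(x,G)$ is continuous whenever $G$ is open in $S$.*

**Condition 2.3.** *The kernel has a density, $R(x,B)=\int_B r(x,y)\,dy$, and $\gamma=\inf_{x,y\in S}r(x,y)>0$.*

The remaining two conditions involve the proposed change in the objective,

$$\Delta_k=f(Y_{k+1})-f(X_k).$$

**Condition 2.4.** *For all $X_0\in S$, $\epsilon>0$ and $\beta>0$,*
$$P[\mathcal P_k>\epsilon,\ \Delta_k\ge\beta]\to0\quad\text{as }k\to\infty.$$

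**Condition 2.5.** *For all $X_0\in S$ and $\epsilon>0$,*
$$P[1-\mathcal P_k>\epsilon,\ \Delta_k\le0]\to0\quad\text{as }k\to\infty.$$

Informally, Conditions 2.1 and 2.3 give every step a fixed positive chance of proposing a nearly optimal point. Conditions 2.4 and 2.5 say that late in the run the algorithm behaves almost like the greedy rule, which keeps the better of $X_k$ and $Y_{k+1}$.

The following is Theorem 2.6 of [6], with Condition 2.2 removed from its hypotheses.

**Theorem 2.6.** *Suppose Conditions 2.1 and 2.3–2.5 hold. Then for each $X_0\in S$, the iterates of Algorithm 1.1 satisfy $f(X_k)\to f_*$ in mean and in probability.*

## 3. Proof of Convergence

Fix $X_0$, and choose $M>0$ with $f-f_*\le M$ on $S$. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and define

$$a_k=E[f(X_k)]-f_*,\qquad \rho_k=\mathcal P_k\,\Delta_k^+ + (1-\mathcal P_k)\,\Delta_k^-.$$

Thus $a_k$ is the expected optimality gap, and $\rho_k$ is the loss at step $k$ relative to the greedy rule, averaged over the acceptance decision. The quantities $a_k$, $\rho_k$ and $|\Delta_k|$ all lie in $[0,M]$.

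**Lemma 3.1.** *Under Conditions 2.1, 2.4 and 2.5, $E[\rho_k]\to0$.*

*Proof.* Let $\eta>0$. If $\rho_k>\eta$, then either $\mathcal P_k\Delta_k^+>\eta$ or $(1-\mathcal P_k)\Delta_k^->\eta$, since at most one of the two terms is nonzero. As $E[\rho_k]\le\eta+M\,P[\rho_k>\eta]$, we get

$$E[\rho_k]\le \eta+M\,P[\mathcal P_k>\eta/M,\ \Delta_k\ge\eta]+M\,P[1-\mathcal P_k>\eta/M,\ \Delta_k\le0].$$

Both probabilities tend to zero by Conditions 2.4 and 2.5, and $\eta$ is arbitrary. $\square$

Step 3 of the algorithm accepts with conditional probability $\mathcal P_k$ given $(X_k,Y_{k+1},\mathcal P_k)$, and acceptance changes the objective by $\Delta_k$. Since $\mathcal P_k\Delta_k=\rho_k-\Delta_k^-$, this gives

$$a_{k+1}-a_k=E[\mathcal P_k\Delta_k]=E[\rho_k]-E[\Delta_k^-]. \tag{2}$$

**Lemma 3.2.** *Under Conditions 2.1 and 2.3, for each $\epsilon>0$ there is a $p\in(0,1]$ such that*

$$a_{k+1}\le(1-p)\,a_k+p\,\epsilon+E[\rho_k]\qquad\text{for all }k\ge0. \tag{3}$$

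*Proof.* Let $S_\epsilon=\{y\in S:f(y)\le f_*+\epsilon\}$ and $p=\gamma\,\phi(S_\epsilon)$. By continuity, $S_\epsilon$ contains all points of $S$ close enough to $x_*$, so $p>0$. Also $p\le R(x_*,S_\epsilon)\le1$. Given $X_k$, the candidate has density $r(X_k,\cdot)$, and therefore

$$E[\Delta_k^-\mid X_k]=\int_S\big(f(X_k)-f(y)\big)^+r(X_k,y)\,dy\ \ge\ \gamma\int_{S_\epsilon}\big(f(X_k)-f(y)\big)^+dy\ \ge\ p\,\big(f(X_k)-f_*-\epsilon\big).$$

Taking expectations gives $E[\Delta_k^-]\ge p\,(a_k-\epsilon)$. Substitute this in (2). $\square$

*Proof of Theorem 2.6.* Let $\bar a=\limsup_k a_k\in[0,M]$. By Lemma 3.1, taking upper limits in (3) gives $\bar a\le(1-p)\bar a+p\epsilon$, that is, $\bar a\le\epsilon$. This holds for all $\epsilon>0$, so $a_k\to0$. Since $f(X_k)-f_*\ge0$, this is convergence in mean, and Markov's inequality gives $P[f(X_k)-f_*>\delta]\le a_k/\delta\to0$ for all $\delta>0$. $\square$

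This completes the proof. As a by-product, it identifies exactly what the acceptance rule must satisfy.

**Corollary 3.3.** *Suppose Conditions 2.1 and 2.3 hold, and fix $X_0$. Then $f(X_k)\to f_*$ in probability if and only if $\rho_k\to0$ in probability.*

*Proof.* Both sequences are uniformly bounded, so for each of them convergence in probability is equivalent to convergence in mean. The proof of Theorem 2.6 used Conditions 2.4 and 2.5 only to obtain $E[\rho_k]\to0$, which proves sufficiency. Conversely, $\Delta_k^-\le f(X_k)-f_*$ gives $E[\Delta_k^-]\le a_k$, and then (2) gives $E[\rho_k]\le a_{k+1}$. $\square$

## 4. Application to Stochastic Optimization

Suppose now that $f$ cannot be evaluated exactly. At step $k$ the algorithm sees estimates $\tilde f_{k+1}(x)=f(x)+\epsilon_{k+1}(x)$ at $x=X_k$ and $x=Y_{k+1}$. Put $\Xi_k=\epsilon_{k+1}(Y_{k+1})-\epsilon_{k+1}(X_k)$. SA with positive, possibly adaptive, temperatures $T_k$ is Algorithm 1.1 with

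$$\mathcal P_k=\exp\big(-(\Delta_k+\Xi_k)^+/T_k\big). \tag{4}$$

**Condition 4.1.** *The errors $\epsilon_{k+1}(X_k)$ and $\epsilon_{k+1}(Y_{k+1})$ tend to zero in probability.*

**Condition 4.2.** *The temperatures $T_k$ tend to zero in probability.*

Corollary 4.5 of [6] proves convergence when, in addition, Condition 2.2 holds and the errors divided by $T_k$ tend to zero in probability. Neither addition is needed.

**Corollary 4.3.** *Suppose Conditions 2.1, 2.3, 4.1 and 4.2 hold and $\mathcal P_k$ is given by (4). Then $f(X_k)$ and $\tilde f_k(X_k)$ both converge to $f_*$ in probability.*

*Proof.* We claim that

$$\rho_k\le T_k+|\Xi_k|. \tag{5}$$

Let $u=(\Delta_k+\Xi_k)^+$. If $\Delta_k\ge0$, then $\Delta_k\le u+|\Xi_k|$, and so

$$\rho_k=\Delta_k\,e^{-u/T_k}\le u\,e^{-u/T_k}+|\Xi_k|\le T_k+|\Xi_k|.$$

If $\Delta_k<0$ and $u=0$, then $\mathcal P_k=1$ and $\rho_k=0$. If $\Delta_k<0$ and $u>0$, then $\rho_k\le|\Delta_k|<\Xi_k$. This proves (5).

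Hence $\rho_k\to0$ in probability, and Corollary 3.3 gives $f(X_k)\to f_*$ in probability. Finally, $X_k$ is either $X_{k-1}$ or $Y_k$, so

$$|\tilde f_k(X_k)-f(X_k)|\le|\epsilon_k(X_{k-1})|+|\epsilon_k(Y_k)|,$$

and the right side tends to zero in probability by Condition 4.1. $\square$

For example, suppose each estimate at step $k$ averages a deterministic number $N_k$ of fresh, independent, unbiased observations whose variances are bounded over $S$. By Chebyshev's inequality, Condition 4.1 holds as soon as $N_k\to\infty$, however fast the temperature falls. When there are no errors, Corollary 4.3 recovers Bélisle's theorem [1] on convergence in probability of SA with an adaptive temperature schedule.
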